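# Deep Graph Neural Networks Are Shallow Multi-scale Ensembles: Near-Optimal Depth Reduction and Polynomial-Time Learning through Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph neural networks (GNNs) often perform no better than shallow multi-scale GNNs. Over-smoothing theory explains this only beyond the mixing time of the graph, and the boosting theory of multi-scale GNNs assumes that good weak learners can be found. We study GNNs with mean aggregation and arbitrary non-expansive layers, of any depth and width. We prove that every such network of depth $L$ is within $\varepsilon$ of a multi-scale GNN with $O(\varepsilon^{-2}\sqrt{\log L})$ layers, simultaneously on all undirected graphs. The order $\sqrt{\log L}$ is optimal up to a factor $(\log\log L)^{3/2}$. With fewer layers, multi-scale GNNs can be no better than guessing on labels that the deep network separates with constant margin. We also show that a semidefinite program finds the best weak learner among all these networks. Gradient boosting with this learner runs in polynomial time and competes with the best deep network on any graph and any labels. The number of labels it needs is independent of width and graph size and logarithmic in depth. These results answer, for this class of networks, two questions raised by Oono and Suzuki.

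## 1 Introduction

A GNN alternates two operations: it averages representations over neighborhoods, and it applies a non-linear map at every node [15]. Adding layers should enlarge the receptive field and allow longer computations. In practice, models that aggregate at many scales and alternate only once or a few times are often just as accurate [1, 7, 9, 27]. The usual explanation is *over-smoothing*: representations lose information at a rate set by the spectral gap [4, 22]. On a graph with a small gap, this argument says nothing about a long range of depths.

Oono and Suzuki [23] viewed multi-scale GNNs as boosted ensembles and bounded their test error under a *weak learning condition* (w.l.c.). They left two questions open.

1. How do models with linear aggregation compare with models that have non-linearities between aggregations? Earlier work had suggested that these non-linearities are inessential [21, 22].
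2. Is there a setting in which the w.l.c. provably holds, weak learners can be trained efficiently, and the model complexity is small? They also asked how the w.l.c. depends on the structure of the graph.

We answer both for *stable* GNNs, whose node-wise maps are arbitrary non-expansive maps between Euclidean spaces. Up to scale, this class contains every plain mean-aggregation GNN with Lipschitz layers. We assume no spectral gap and no generative model. Our results are the following.

- A stable GNN of depth $L$ is approximated on all undirected graphs by one multi-scale ensemble with $O(\varepsilon^{-2}\sqrt{\log L})$ layers (Theorem 1).
- Some stable GNNs of depth $L$ require $\Omega(\sqrt{\log L}/(\log\log L)^{3/2})$ multi-scale layers, even if those layers may use arbitrary functions (Theorem 2).
- The optimal weak learner of any depth can be computed in polynomial time. Its correlation with the gradient has an exact expression in terms of graph Laplacians (Theorem 3).
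- Gradient boosting with this weak learner nearly attains the test loss of the best stable GNN, with no assumption on the labels (Theorem 4).

**Notation.** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, standard basis vectors are $e_u$, and $H_u$ is row $u$ of a matrix $H$. Maps on vectors act on matrices row by row. A *contraction* is a 1-Lipschitz map between Euclidean spaces that sends $0$ to $0$. The letter $c$ denotes positive universal constants, which may differ between occurrences.

## 2 Related Work

**Over-smoothing and Multi-scale GNNs.** Oono and Suzuki [22] proved exponential loss of information with depth, and Cai and Wang [4] recast the argument using Dirichlet energy. We use the same energy, but rely on its monotonicity and summability, which need no spectral gap. Chen, Chen and Bruna [5] separated GNNs from MLPs applied to multi-scale features. Their comparison concerns one multi-scale layer and does not bound Lipschitz constants. We know of no earlier upper or lower bound on the number of multi-scale layers needed to approximate a norm-bounded deep GNN.

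**Origins of the Approximation Arguments.** The iteration behind Theorem 1 is a form of Peaceman–Rachford splitting [19]. Splitting has been used to compute equilibria of implicit GNNs [3]. We apply it along the depth axis, with step sizes that vary by layer. Goldberg and Chen [10] proved an analogous reduction for optimal stopping, where a few nested conditional expectations approximate a long recursion. Theorem 2 borrows two ideas. Information can be hidden in the time at which randomness is revealed, as in the hierarchy of adapted distributions of Hoover and Keisler [12]. It can be read at little cost by many weak measurements, as in the interaction-free measurement of Kwiat et al. [17].

**Provable Training of GNNs.** Global guarantees are known for one hidden layer in a teacher model [29], and for a kernel relaxation of two-layer GNNs, with deeper models trained layer by layer [6]. Convex relaxations of deep networks through layer-wise kernels appear in [2]. Kirszbraun's theorem has been used for regression [28] and, together with Gram matrices, for the worst-case analysis of algorithms [25]. Theorem 3 applies the latter device to training, where it is exact at every depth.

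**Generalization Analysis of GNNs.** Bounds for parametric GNNs have rate $M^{-1/2}$ in the sample size $M$, with constants that depend on the architecture [8, 14, 23]. Bounds for all Lipschitz message-passing networks have much slower rates and treat depth as fixed [18, 24]. We need a bound of the second kind that is uniform in depth, and we prove one as a step toward Theorem 4.

## 3 Problem Settings

**Graphs.** The node set is $V=[N]$, and $X\in\mathbb R^{N\times C}$ holds the features. An aggregation matrix $P$ is non-negative and its rows sum to one. It is *reversible* if $\pi_uP_{uv}=\pi_vP_{vu}$ for some positive probability vector $\pi$. Reversible matrices are exactly the mean aggregations on weighted undirected graphs, with $\pi$ proportional to degree. We write
$$\langle H,H'\rangle_\pi=\sum_u\pi_u\langle H_u,H'_u\rangle,\qquad \|H\|_\pi^2=\langle H,H\rangle_\pi .$$
A reversible $P$ is self-adjoint for this inner product and has spectrum in $[-1,1]$.

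**Models.**

**Definition 1 (Stable GNN).** Given aggregation matrices $P^{(1)},\dots,P^{(L)}$, a stable GNN of depth $L$ computes
$$H^{(0)}=\phi_0(X),\qquad H^{(t)}=\phi_t(P^{(t)}H^{(t-1)}),$$
where the $\phi_t$ are contractions and the widths are arbitrary. If a single matrix $P$ is given, then every $P^{(t)}$ equals $P$.

Aggregation commutes with translation and scaling. Hence a network with biases, whose Lipschitz constants have product $\Lambda$, computes $\Lambda H^{(L)}$ plus a constant vector for some stable GNN.

**Definition 2 (Multi-scale GNN).** A *filter* is a power series with absolutely summable coefficients. A multi-scale GNN with $K$ layers computes
$$Z^{(0)}=\psi_0(X),\qquad Z^{(k)}=\psi_k\big([h_{k,1}(P)Z^{(k-1)},\dots,h_{k,m}(P)Z^{(k-1)}]\big),\quad k\in[K].$$
Here the $h_{k,i}$ are filters, the $\psi_k$ are arbitrary node-wise maps, and brackets denote concatenation.

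The constant filter gives skip connections. SGC [27], APPNP [9], and the ensembles of [23] built on powers of $P$ have one layer in this sense. MixHop [1] stacks several.

**Transductive Learning.** For the learning results we assume $\|X_u\|\le1$ for all $u$. The labels $y\in\{\pm1\}^N$ are fixed and arbitrary. The training set is a uniformly random set of $M$ nodes, and the other $U=N-M\ge M$ nodes form the test set. Let $\ell(z)=\log(1+e^{-z})$. For $f\in\mathbb R^N$, the averages of $\ell(y_uf_u)$ over the training and test sets are $\widehat{\mathcal L}(f)$ and $\mathcal L(f)$.

**Gradient Boosting.** Fix $P^{(1)},\dots,P^{(T)}$. Let $\mathcal F^{(t)}\subset[-1,1]^N$ be the set of outputs of scalar-valued stable GNNs of depth $t$. The set of ensembles over all scales is
$$\mathcal F=\operatorname{conv}\bigcup_{t=0}^T\mathcal F^{(t)}.$$
Boosting repeatedly seeks a weak learner correlated with the negative gradient $g$ of the training loss. The best correlation available at depth $t$ is
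$$\operatorname{edge}_t(g)=\sup_{f\in\mathcal F^{(t)}}\langle g,f\rangle .$$
For $g\ne0$, a learner $f$ satisfies the w.l.c. of [23] for some parameters exactly when $\langle g,f\rangle>0$ [23, Proposition 1].

## 4 Analysis

### 4.1 Approximation

**Theorem 1.** For every stable GNN of depth $L\ge1$ and every integer $K\ge1$, there is a multi-scale GNN with at most $2K$ layers and Lipschitz node-wise maps that has the following property. For every $N$, every reversible $P$ and every $X$, its output $Y$ satisfies
$$\|H^{(L)}-Y\|_\pi^2\le\frac{6\sqrt{1+\log L}}{K}\,\|X\|_\pi^2 .$$

The approximating network is explicit and does not depend on the graph. The factor $\sqrt{1+\log L}$ is below four even when $L=10^6$.

In the construction, each node simulates the deep layers by itself, using guesses for the messages it would receive. One multi-scale layer then corrects the guesses for all depths at once, with a PageRank-type filter for each depth. The output is the average of the successive simulations, so it is an ensemble with a read-out at each stage, as in [23]. Each simulation reduces the squared error of the guesses by at least its own squared output error. The initial squared error is only $O(\sqrt{\log L})\|X\|_\pi^2$, because aggregation dissipates energy. The proof is in Section A.1.

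One might expect the dependence on $L$ to be removable. It is not.

**Theorem 2.** For every $K\ge2$ there are a symmetric aggregation matrix $P$ of a connected graph, one-hot features, and balanced labels $y$ such that:

1. Some stable GNN of depth $L\le\exp(cK^2\log^3K)$ satisfies $y_uH^{(L)}_u\ge1/2$ at every node.
2. For every multi-scale GNN with fewer than $K$ layers, the output at a uniformly random node is independent of the label of that node.

Any scalar output $Y$ in part 2 misclassifies half of the nodes. It also satisfies $\|H^{(L)}-Y\|_\pi\ge\langle H^{(L)}-Y,y\rangle_\pi\ge1/2$, while $\|X\|_\pi=1$. Thus, at any fixed relative error below $1/2$, the worst-case number of multi-scale layers needed for depth at most $L$ is
$$(\log L)^{1/2+o(1)} .$$

The construction nests $K$ secrets, and a multi-scale layer can uncover only one at a time. The stable GNN uncovers each by many small rotations separated by averaging, and loses only an $O(1/K)$ fraction of its signal per secret. The proof is in Section A.2.

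### 4.2 Optimization

Let $\mathcal E$ consist of the vectors $e_u$ and $e_u-e_v$ for distinct $u,v\in V$. Let $\mathcal D$ be the convex cone generated by $\{zz^\top:z\in\mathcal E\}$. Its elements are weighted graph Laplacians plus non-negative diagonal matrices.

**Theorem 3.** Let the aggregation matrices be arbitrary, and let $g\in\mathbb R^N$ and $0\le t\le T$.

(a) The number $\operatorname{edge}_t(g)^2$ is the maximum of $g^\top G_tg$ over $N\times N$ matrices $G_0,\dots,G_t\succeq0$ satisfying
$$z^\top G_0z\le z^\top XX^\top z,\qquad z^\top G_sz\le z^\top P^{(s)}G_{s-1}P^{(s)\top}z\qquad(z\in\mathcal E,\ s\in[t]).\tag{1}$$

(b) It is also the infimum of $\operatorname{tr}(X^\top\Delta_0X)$ over $\Delta_0,\dots,\Delta_t\in\mathcal D$ satisfying
$$\Delta_t\succeq gg^\top,\qquad \Delta_{s-1}\succeq P^{(s)\top}\Delta_sP^{(s)}\qquad(s\in[t]).\tag{2}$$

(c) For rational data and $\xi\in(0,1)$, one can compute a vector $f$ within sup-norm distance $\xi$ of $\mathcal F^{(t)}$ such that $\langle g,f\rangle\ge\operatorname{edge}_t(g)-\xi\|g\|_1$. The time is polynomial in the input size and $\log(1/\xi)$.

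The proof, in Section A.3, shows that (1) describes exactly the Gram matrices of the hidden layers. The next proposition identifies when this learner has a uniformly positive edge.

**Proposition 1.** For $\gamma>0$, the following are equivalent.

1. Some $f\in\mathcal F$ satisfies $y_uf_u\ge\gamma$ on all training nodes.
2. Every $g$ supported on the training nodes with $y_ug_u\ge0$ for all $u$ satisfies $\max_t\operatorname{edge}_t(g)\ge\gamma\|g\|_1$.

Every negative gradient of $\widehat{\mathcal L}$ has the form in part 2. So if any ensemble of stable GNNs has margin $\gamma$, the learner of Theorem 3 with $\xi<\gamma$ satisfies the w.l.c. at every iteration. This is the usual duality between margins and edges (Section A.4).

We combine the weak learners by the Frank–Wolfe rule [13].

> **Algorithm 1.** *Input:* features, training labels, $P^{(1)},\dots,P^{(T)}$, scale $B$, accuracy $\xi$, and number of iterations $J$.
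>
> Set $\widehat Y\leftarrow0$. For $j=1,\dots,J$:
> 1. Set $g\leftarrow-\nabla\widehat{\mathcal L}(\widehat Y)$.
> 2. Apply Theorem 3(c) for $t=0,\dots,T$, and keep the output $f$ with the largest $\langle g,f\rangle$.
> 3. Set $\widehat Y\leftarrow(1-\frac2{j+1})\widehat Y+\frac2{j+1}Bf$.
>
> *Output:* the predictions $\widehat Y$.

### 4.3 Generalization

The Gaussian width of a finite set $S$ is $w(S)=\mathbb E\max_{x\in S}\langle\zeta,x\rangle$, where $\zeta$ is a standard Gaussian vector. Put $w=w(\{0,X_1,\dots,X_N\})$. Always $w\le\sqrt C$. For one-hot or $\ell_1$-normalized features, $w\le\sqrt{2\log(2C)}$. With independent uniform signs $\sigma_i$, define the Rademacher complexity
$$\mathfrak R_M(\mathcal F)=\max_{u_1,\dots,u_M\in V}\mathbb E\sup_{f\in\mathcal F}\frac1M\sum_{i=1}^M\sigma_if_{u_i}.$$

**Proposition 2.** For arbitrary aggregation matrices and every $\rho>0$,
$$\mathfrak R_M(\mathcal F)\le\rho+\sqrt{\frac{\exp(cw^2/\rho^2)}{M}}+\sqrt{\frac{2\log(T+1)}{M}} .$$

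The proof is in Section A.5.

## 5 Application to Multi-scale GNNs

We now combine the three parts of the analysis.

**Theorem 4.** Let $B\ge1$ and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with $\xi=\varepsilon/(12B)$ and $J=\lceil32B^2/\varepsilon\rceil$. Suppose that, for a sufficiently large universal constant $c$,
$$M\ge\frac{cB^2}{\varepsilon^2}\left(\exp\frac{cB^2w^2}{\varepsilon^2}+\log\frac{T+1}{\delta}\right).\tag{3}$$

(a) For arbitrary aggregation matrices and labels, with probability at least $1-\delta$,
$$\mathcal L(\widehat Y)\le\min_{f\in\mathcal F}\mathcal L(Bf)+\varepsilon .$$
For rational data, the running time is polynomial in the input size, $B$ and $1/\varepsilon$.

(b) Let $P$ be reversible, let $\kappa=1/(N\min_u\pi_u)$, and let $L\ge2$. One can take $T\le c\kappa B^2\varepsilon^{-2}\log L$, and take each $P^{(t)}$ to be a rounded power of $P$, so that on the same event
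$$\mathcal L(\widehat Y)\le\mathcal L(Bf)+2\varepsilon$$
for every scalar-valued stable GNN $f$ on $P$ of depth at most $L$. The running time is polynomial in the size of $(P,X)$ and in $\kappa$, $B$, $1/\varepsilon$ and $\log L$.

Here $\kappa$ is the ratio of average to minimum degree, and it equals one for symmetric $P$. The proof is in Section A.6.

**Comparison with the Earlier Boosting Bound.** The bound in [23, Theorem 2] assumes that a suitable weak learner is found at every step. Its complexity term is shown to stay bounded in depth under a geometric decay condition on the layers. Theorem 4 needs neither assumption, and its benchmark contains deep non-linear networks. The price is a worse dependence on accuracy. For fixed $B$ and $\varepsilon$, condition (3) is polynomial in $C$ when the features are one-hot or $\ell_1$-normalized.

**The Effect of Depth.** Increasing $L$ can only improve the benchmark in part (b). Meanwhile the trained network grows as $\log L$, and the required number of labels grows by an additive $\log\log L$ term.

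## 6 Discussion

**Non-linearity between Aggregations.** By Theorem 2, no fixed number of multi-scale layers can replace all stable GNNs. The non-linearities therefore matter even under norm constraints. By Theorem 1, about $\sqrt{\log L}$ alternations recover their full effect at fixed accuracy. The result also covers the bias-free ReLU GCN [15] with symmetric normalization. By homogeneity, dividing each row by the square root of its degree turns that model into a mean-aggregation network.

**Weak Learning and Graph Structure.** Every feasible sequence in (2) bounds the edge by a Dirichlet energy of the input, and Theorem 3(b) says that the best such bound is exact. For example, let $P$ be symmetric, let $\lambda$ be its norm on the orthogonal complement of $\mathbf 1$, and let $g\perp\mathbf 1$. The choice $\Delta_s=\|g\|^2\lambda^{2(t-s)}(I-\mathbf 1\mathbf 1^\top/N)$ gives
$$\operatorname{edge}_t(g)\le\lambda^t\|g\|\,\|X\|_{\mathrm F},$$
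which is the familiar over-smoothing rate. Proposition 5 of [23] shows that a uniform w.l.c. for *all* sign patterns forces large complexity. There is no conflict with our results, since boosting only meets gradients that have the signs of the labels.

**Limitations.**
- Theorem 1 reduces the number of alternations, not the arithmetic cost. Its node-wise maps are wide and contain the original layers.
- For networks that are not stable, errors scale with the product of the Lipschitz constants.
- The deep networks considered have no attention or skip connections.
- The example in Theorem 2 has a very large graph and feature dimension.
- The semidefinite programs have $N\times N$ blocks, and they specify the learned maps only through their values on the data. We report no experiments.

## 7 Conclusion

On undirected graphs, a stable GNN of depth $L$ is worth $(\log L)^{1/2+o(1)}$ multi-scale layers in the worst case. The same networks admit an exact, tractable weak learner, which gives boosting a test-loss guarantee without a learnability assumption. It remains open to close the $\log\log L$ gap and to find the optimal dependence on $\varepsilon$ in Theorem 1.

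## References

[1] S. Abu-El-Haija et al. MixHop: Higher-order graph convolutional architectures via sparsified neighborhood mixing. ICML, 2019.

[2] Ö. Aslan, X. Zhang, D. Schuurmans. Convex deep learning via normalized kernels. NeurIPS, 2014.

[3] J. Baker, Q. Wang, C. Hauck, B. Wang. Implicit graph neural networks: A monotone operator viewpoint. ICML, 2023.

[4] C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318.

[5] L. Chen, Z. Chen, J. Bruna. On graph neural networks versus graph-augmented MLPs. ICLR, 2021.

[6] S. Cohen, N. Agmon, U. Shaham. Convexified message-passing graph neural networks. AISTATS, 2026.

[7] F. Frasca et al. SIGN: Scalable inception graph neural networks. arXiv:2004.11198.

[8] V. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. ICML, 2020.

[9] J. Gasteiger, A. Bojchevski, S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. ICLR, 2019.

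[10] D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] D. Hoover, H. J. Keisler. Adapted probability distributions. Trans. Amer. Math. Soc. 286, 1984.

[13] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[14] H. Ju, D. Li, A. Sharma, H. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. AISTATS, 2023.

[15] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[16] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. 22, 1934.

[17] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. Interaction-free measurement. Phys. Rev. Lett. 74, 1995.

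[18] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[19] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 1979.

[20] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning.* MIT Press, 2018.

[21] H. NT, T. Maehara. Revisiting graph neural networks: All we have is low-pass filters. arXiv:1905.09550.

[22] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[23] K. Oono, T. Suzuki. Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. NeurIPS, 2020.

[24] L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.

[25] E. Ryu, A. Taylor, C. Bergeling, P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. SIAM J. Optim. 30, 2020.

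[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[27] F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.

[28] H. Zaichyk, A. Biess, A. Kontorovich, Y. Makarychev. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930.

[29] S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Fast learning of graph neural networks with guaranteed generalizability: One-hidden-layer case. ICML, 2020.

## Appendix A. Proofs of Theorems and Propositions

We use the following published facts.

- **Kirszbraun's theorem [16].** A 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space.
- **Gaussian comparison [26, Chapter 7].** For finite $S$ and 1-Lipschitz $\phi$, we have $w(\phi(S))\le w(S)$ (Sudakov–Fernique). If $S$ contains $n$ points at mutual distance at least $\rho$, then $\log n\le c\,w(S)^2/\rho^2$ (Sudakov).
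- **Ellipsoid method [11].** Suppose the feasible set of a rational semidefinite program contains a given ball of radius $r$ and lies in a given ball of radius $r'$. Then a feasible point within $\tau$ of the optimal value can be found in time polynomial in the data size, $\log(r'/r)$ and $\log(1/\tau)$.

We also use conic duality, the minimax theorem, and the standard symmetrization, contraction and bounded-difference inequalities [20].

### A.1 Proof of Theorem 1

In this section $P$ is reversible, and $H^{(0)},\dots,H^{(L)}$ come from a stable GNN on $P$. Put
$$q_t=\langle H^{(t)},(I-P^2)H^{(t)}\rangle_\pi=\|H^{(t)}\|_\pi^2-\|PH^{(t)}\|_\pi^2 .$$

**Lemma 1 (Dissipation).** The sequences $\|H^{(t)}\|_\pi$ and $q_t$ are non-increasing, and $\sum_{t=0}^Lq_t\le\|H^{(0)}\|_\pi^2$. If the spectrum of $P$ is non-negative, then also
$$\sum_{t=0}^{L-1}(t+1)\|(I-P)H^{(t)}\|_\pi^2\le\|H^{(0)}\|_\pi^2 .\tag{4}$$

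*Proof.* For $Q\in\{P,P^2\}$ we have
$$\langle H,(I-Q)H\rangle_\pi=\tfrac12\sum_{u,v}\pi_uQ_{uv}\|H_u-H_v\|^2 .$$
Contractions do not increase this quantity. Hence $q_{t+1}\le\langle PH^{(t)},(I-P^2)PH^{(t)}\rangle_\pi\le q_t$. Moreover $\|H^{(t+1)}\|_\pi^2\le\|H^{(t)}\|_\pi^2-q_t$ and $q_L\le\|H^{(L)}\|_\pi^2$. This proves the first claims.

Now suppose the spectrum lies in $[0,1]$, and let $d_t=\langle H^{(t)},(I-P)H^{(t)}\rangle_\pi$. Then $0\le d_t\le q_t$. For $\lambda\in[0,1]$ we have $(1-\lambda)\lambda^2\le(1-\lambda)-(1-\lambda)^2$. Therefore
$$d_{t+1}\le\langle PH^{(t)},(I-P)PH^{(t)}\rangle_\pi\le d_t-\|(I-P)H^{(t)}\|_\pi^2 .$$
The left side of (4) is thus at most $\sum_{t<L}(t+1)(d_t-d_{t+1})\le\sum_{t<L}d_t\le\|H^{(0)}\|_\pi^2$. ∎

**Lemma 2 (Reordering).** Let $0=t_0<\dots<t_n=L$ and $k_j=t_j-t_{j-1}$. Suppose that $\eta\ge0$ and $k_j-1\le\eta\,t_{j-1}$ for all $j$. Define
$$Z^{(0)}=H^{(0)},\qquad Z^{(j)}=(\phi_{t_j}\circ\dots\circ\phi_{t_{j-1}+1})(P^{k_j}Z^{(j-1)}).$$
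Then $\|H^{(L)}-Z^{(n)}\|_\pi^2\le\eta\|H^{(0)}\|_\pi^2$.

*Proof.* Fix $j$, and write $a=t_{j-1}$, $b=t_j$ and $k=b-a$. Draw $u_b$ from $\pi$. For $t=b-1,\dots,a$, draw $u_t$ from row $u_{t+1}$ of $P$. Each $u_t$ has law $\pi$. Set
$$h_t=H^{(t)}_{u_t},\qquad z_a=(P^kZ^{(j-1)})_{u_b},\qquad z_{t+1}=\phi_{t+1}(z_t).$$
Each $z_t$ is a function of $u_b$, and $z_b=Z^{(j)}_{u_b}$.

Let $\bar h_t=\mathbb E[h_t\mid u_{t+1},\dots,u_b]=(PH^{(t)})_{u_{t+1}}$. Then $h_{t+1}=\phi_{t+1}(\bar h_t)$ and $\mathbb E\|h_t-\bar h_t\|^2=q_t$. By orthogonality,
$$\mathbb E\|h_{t+1}-z_{t+1}\|^2\le\mathbb E\|\bar h_t-z_t\|^2=\mathbb E\|h_t-z_t\|^2-q_t .$$
Conditioning on $u_b$ and using $1-\lambda^{2k}\le k(1-\lambda^2)$ gives
$$\begin{aligned}\mathbb E\|h_a-z_a\|^2&=\|P^k(H^{(a)}-Z^{(j-1)})\|_\pi^2+\|H^{(a)}\|_\pi^2-\|P^kH^{(a)}\|_\pi^2\\&\le\|H^{(a)}-Z^{(j-1)}\|_\pi^2+kq_a .\end{aligned}$$
So block $j$ increases the squared error by at most
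$$kq_a-\sum_{t=a}^{b-1}q_t\le(k-1)(q_a-q_b)\le\eta\sum_{t=a}^{b-1}t\,(q_t-q_{t+1}).$$
The sum over all blocks is at most $\eta\sum_tq_t$, and Lemma 1 finishes the proof. ∎

**Lemma 3 (Simultaneous correction).** Let $K\ge1$. There is a multi-scale GNN with $K-1$ layers and input $H^{(0)}$, depending only on $K$ and $\phi_1,\dots,\phi_L$, with the following property. Whenever $P$ has non-negative spectrum, its output $Y$ satisfies
$$\|H^{(L)}-Y\|_\pi^2\le\frac{2\sqrt{1+\log L}}{K}\|H^{(0)}\|_\pi^2 .$$

*Proof.* Put $\mu=\sqrt{1+\log L}$. For $0\le t<L$, let
$$\alpha_t=\frac1{\mu(t+1)},\qquad\beta_t=1-\alpha_t,\qquad s_t=\sqrt{1-\beta_t^2}.$$
For a tuple of matrices $A=(A_t)_{t<L}$, write $\|A\|_\pi^2=\sum_t\|A_t\|_\pi^2$.

*The node-wise map.* Given $A$, define
$$S_0=H^{(0)},\qquad S_{t+1}=\phi_{t+1}(\beta_tS_t+s_tA_t),\qquad O_t=s_tS_t-\beta_tA_t .$$
Each row of $(O,S_L)$ is a Lipschitz function of the same row of $(H^{(0)},A)$. For all vectors $x$ and $a$,
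$$\|\beta_tx+s_ta\|^2+\|s_tx-\beta_ta\|^2=\|x\|^2+\|a\|^2 .$$
Hence two inputs $A,A'$ satisfy
$$\|S_{t+1}-S'_{t+1}\|_\pi^2+\|O_t-O'_t\|_\pi^2\le\|S_t-S'_t\|_\pi^2+\|A_t-A'_t\|_\pi^2 .$$
Summing over $t$ gives
$$\|S_L-S'_L\|_\pi^2+\|O-O'\|_\pi^2\le\|A-A'\|_\pi^2 .\tag{5}$$

*The filters.* Let $A_t^*=(P-\beta_tI)H^{(t)}/s_t$. By induction, this input produces $S_t^*=H^{(t)}$ and $O_t^*=(I-\beta_tP)H^{(t)}/s_t$. Thus $A_t^*=h_t(P)O_t^*$, where
$$h_t(z)=\frac{z-\beta_t}{1-\beta_tz}=-\beta_t+s_t^2\sum_{i\ge0}\beta_t^{\,i}z^{i+1}.$$
This is a filter. It satisfies $|h_t|\le1$ on $[-1,1]$, because $(1-\beta_tz)^2-(z-\beta_t)^2=s_t^2(1-z^2)$.

*The network.* Start from $A^0=0$. Let $(O^k,Y^k)$ be the value of $(O,S_L)$ on input $A^k$, and set $A_t^{k+1}=h_t(P)O_t^k$. Output $Y=K^{-1}\sum_{k<K}Y^k$. This uses $K-1$ multi-scale layers, with $H^{(0)}$ and the running sum carried by the constant filter.

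We have $\|A^{k+1}-A^*\|_\pi\le\|O^k-O^*\|_\pi$, so (5) gives
$$\|Y^k-H^{(L)}\|_\pi^2\le\|A^k-A^*\|_\pi^2-\|A^{k+1}-A^*\|_\pi^2 .$$
Telescoping and convexity yield $\|Y-H^{(L)}\|_\pi^2\le\|A^*\|_\pi^2/K$.

It remains to bound $A^*$. Since $P-\beta_tI=\alpha_tI-(I-P)$, the operator $I-P$ is positive semidefinite, and $s_t^2\ge\alpha_t$, we get
$$\|A_t^*\|_\pi^2\le\alpha_t\|H^{(t)}\|_\pi^2+\alpha_t^{-1}\|(I-P)H^{(t)}\|_\pi^2 .$$
By Lemma 1, the sum over $t$ is at most $\big(\frac{1+\log L}{\mu}+\mu\big)\|H^{(0)}\|_\pi^2=2\mu\|H^{(0)}\|_\pi^2$. ∎

*Proof of Theorem 1.* If $L\le2K$, use the network itself. Otherwise choose $a\in\{K,K+1\}$ with $L-a$ even. Apply Lemma 2 with $\eta=1/K$, using $a$ blocks of length one followed by blocks of length two. The output changes by at most $\|X\|_\pi/\sqrt K$.

After layer $a$, the reordered network is a stable GNN on $P^2$, whose spectrum is non-negative. Its input has norm at most $\|X\|_\pi$. Replace this part by the network of Lemma 3. The result has $a+K-1\le2K$ layers. With $\mu=\sqrt{1+\log L}\ge1$, its squared error is at most
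$$\frac{(1+\sqrt{2\mu})^2}{K}\|X\|_\pi^2\le\frac{6\mu}{K}\|X\|_\pi^2 .\qquad∎$$

### A.2 Proof of Theorem 2

Set
$$R=\left\lceil\frac{\log(20K)}{\log(8/7)}\right\rceil,\qquad m=10KR,\qquad n=KRm,\qquad\theta=\frac{\pi}{4m},$$
where, in this section only, $\pi$ is the circle constant.

**Step 1: the graph.** Let $\Omega_K=\{\pm1\}$. For $k=K-1,\dots,0$, let $\mathcal I_k$ be the set of all subsets of $\Omega_{k+1}$, and let
$$\Omega_k=\{\pm1\}^{\mathcal I_k\times[Rm]} .$$
An element of $\Omega_k$ is an array of signs with one row for each $i\in\mathcal I_k$ and with $Rm$ columns. A node is a tuple $(a_0,\dots,a_K)\in\Omega_0\times\dots\times\Omega_K$. Its feature is $e_{a_0}$ and its label is $a_K$. Call row $i$ of $a_k$ *live* if $a_{k+1}\in i$.

For $0\le k<K$ and $r\in[Rm]$, let $E_{k,r}$ be the operator that averages uniformly over

- all of $a_0,\dots,a_{k-1}$, and
- the entries of $a_k$ that lie in live rows and in columns $1,\dots,r$,

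and keeps everything else fixed. Each $E_{k,r}$ averages over the cells of a partition of the nodes. These partitions become coarser in the lexicographic order of $(k,r)$. List the operators in this order as $E_1,\dots,E_n$. Let $E_0=I$, and let $E_{n+1}$ average over all nodes. All $E_j$ are symmetric aggregation matrices, and $E_iE_j=E_{\max(i,j)}$.

Put $\rho=36n$, $p_j=\rho^{-2j}$ for $j\in[n+1]$, and $p_0=1-\sum_{j\ge1}p_j$. Define
$$P=\sum_{j=0}^{n+1}p_jE_j .$$
This aggregation matrix is symmetric and has positive entries.

**Step 2: multi-scale GNNs fail.** Suppose a function $F$ of the node depends only on $a_0,\dots,a_l$, where $l<K$. If $k>l$, then $E_{k,r}F$ is constant. If $k\le l$, the set of averaged coordinates is determined by $a_{k+1}$. In both cases $E_{k,r}F$ depends only on $a_0,\dots,a_{l+1}$.

Every filter $h(P)$ is a linear combination of $E_0,\dots,E_{n+1}$. By induction, the representation after $l$ multi-scale layers depends only on $a_0,\dots,a_l$. For $l<K$, these are independent of $a_K$ under the uniform distribution. This proves part 2.

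**Step 3: an ideal network.** We first build a stable GNN with aggregation matrices $E_1,\dots,E_n$. By Kirszbraun's theorem, a change of representation is realized by a contraction whenever it increases neither norms nor pairwise distances. In particular, it suffices to preserve norms and not to decrease inner products.

Fix $k$, and write $\omega=a_k$, $b=a_{k+1}$ and $\mathcal I=\mathcal I_k$. Suppose the current representation is $Ae_\omega$ for a constant $A>0$. We use $E_{k,1},\dots,E_{k,Rm}$, in $R$ passes of $m$ steps, to turn it into $A'e_b$ with $A'$ close to $A$.

Put $\beta=\cos^m\theta$. Define $z(b)=|\mathcal I|^{-1/2}(z_i(b))_{i\in\mathcal I}$ by
$$z_i(b)=(\beta,0)\ \text{ if }b\in i,\qquad z_i(b)=(1,1)/\sqrt2\ \text{ otherwise.}$$
Let $\omega_{>r}$ denote the columns of $\omega$ after column $r$. For $s\in[R]$, $0\le j\le m$ and $r=(s-1)m+j$, *state $(s,j)$* is the representation
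$$A\;e_{\omega_{>r}}\otimes z(b)^{\otimes(s-1)}\otimes|\mathcal I|^{-1/2}(v_i)_{i\in\mathcal I},\qquad v_i=\begin{cases}(\cos^j\theta,\ 0)&b\in i,\\(\cos j\theta,\ \omega_{i,r}\sin j\theta)&b\notin i.\end{cases}$$
For $j=0$, every $v_i$ is $(1,0)$. So state $(1,0)$ is the image of $Ae_\omega$ under a linear isometry.

To pass from state $(s,j-1)$ to state $(s,j)$, make the following change and then apply $E_{k,r}$.

- Replace $e_{\omega_{>r-1}}$ by $e_{\omega_{>r}}$.
- In each $v_i$, take the absolute value of the second coordinate, rotate counterclockwise by $\theta$, and multiply the second coordinate by $\omega_{i,r}$.

This change preserves norms. To check inner products, take two nodes.

- Suppose their arrays differ in column $r$. The old inner product is zero. The new one is non-negative, because $z(b)$ has non-negative entries and every new $v_i$ lies within angle $\pi/4$ of the first axis.
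- Suppose their arrays agree in column $r$. The inner products of the first two tensor factors are unchanged and non-negative. In the last factor, taking absolute values cannot decrease the inner product. The remaining operations are the same orthogonal map for both nodes.

So the change is realized by a contraction. Afterwards, a row that is not live has the value required in state $(s,j)$. A live row has $v_i=\cos^{j-1}\theta\,(\cos\theta,\ \omega_{i,r}\sin\theta)$. Among the coordinates averaged by $E_{k,r}$, the representation depends only on these live signs $\omega_{i,r}$, and it is affine in them. Averaging replaces them by zero, which gives state $(s,j)$.

At the end of a pass, take absolute values of the second coordinates. The last tensor factor becomes $z(b)$. If $s<R$, tensoring with a fixed unit vector gives state $(s+1,0)$. After $R$ passes the representation is $A\,z(b)^{\otimes R}$.

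Half of the sets $i$ contain $b$, so $\|z(b)\|^2=\nu:=(1+\beta^2)/2$. For $b\ne b'$, the events $b\in i$ and $b'\in i$ are independent when $i$ is uniform. Since $\beta\le\nu$,
$$0\le\langle z(b),z(b')\rangle=\frac{1+\beta^2+\sqrt2\,\beta}{4}\le\frac78\,\nu .$$
Hence the map $A\,z(b)^{\otimes R}\mapsto A'e_b$ increases neither norms nor distances when
$$A'^2=A^2\nu^R\big(1-(7/8)^R\big).$$

Start with $A=1$ and carry this out for $k=0,\dots,K-1$. We have $\beta^2\ge1-m\theta^2\ge1-1/m$, so $\nu\ge1-1/(2m)$. The final representation is therefore $Ae_{a_K}$ with
$$A^2\ge1-\frac{KR}{2m}-K(7/8)^R\ge0.9 .$$
The linear contraction $e_{\pm1}\mapsto\pm1/\sqrt2$ gives margin at least $\sqrt{0.45}>2/3$.

**Step 4: replacing $E_j$ by powers of $P$.** For $j\in[n]$, let $t_j=\rho^{2j+1}$. Then $P^{t_j}=\mathbb E[E_{j^*}]$, where $j^*$ is the maximum of $t_j$ independent draws from $(p_0,\dots,p_{n+1})$. We have
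$$\Pr(j^*<j)\le(1-p_j)^{t_j}\le e^{-\rho}\le1/\rho,\qquad\Pr(j^*>j)\le t_j\sum_{i>j}p_i\le2/\rho .$$
The rows of every ideal representation $H$ have norm at most one. So every row of $(P^{t_j}-E_j)H$ has norm at most $6/\rho$.

Replace each $E_j$ by $t_j$ aggregations with $P$, with identity maps in between. Contractions and aggregations do not increase the largest row error. The output thus changes by at most $6n/\rho=1/6$, which leaves margin at least $1/2$. The depth is $\sum_jt_j\le2\rho^{2n+1}$. Since $n\le cK^2\log^2K$, this is at most $\exp(cK^2\log^3K)$. ∎

### A.3 Proof of Theorem 3

(a) For a stable GNN, the matrices $G_s=H^{(s)}H^{(s)\top}$ satisfy (1). Indeed, (1) says that no layer increases a norm or a pairwise distance.

Conversely, take a feasible tuple and factor $G_s=H_sH_s^\top$. Put $Z_0=X$ and $Z_s=P^{(s)}H_{s-1}$. By (1), the assignment $0\mapsto0$, $(Z_s)_u\mapsto(H_s)_u$ is well defined and 1-Lipschitz. Kirszbraun's theorem extends it to a contraction $\phi_s$. So every feasible tuple comes from a stable GNN.

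A scalar output $f$ has objective value $\langle g,f\rangle^2$. In the other direction, compose $\phi_t$ with the linear functional given by the unit vector $v=H_t^\top g/\|H_t^\top g\|$, taking $v=0$ if $H_t^\top g=0$. The output $f=H_tv$ lies in $\mathcal F^{(t)}$ and satisfies $\langle g,f\rangle=\sqrt{g^\top G_tg}$.

The feasible set is closed, and all diagonal entries are at most one, so it is compact. This proves (a). It also shows that $\mathcal F^{(t)}$ is compact, since $f\in\mathcal F^{(t)}$ exactly when some feasible tuple has $G_t=ff^\top$.

(b) Attach non-negative multipliers to (1), and collect those of layer $s$ into $\Delta_s\in\mathcal D$. The Lagrangian is
$$\operatorname{tr}(X^\top\Delta_0X)+\operatorname{tr}\big((gg^\top-\Delta_t)G_t\big)+\sum_{s=1}^t\operatorname{tr}\big((P^{(s)\top}\Delta_sP^{(s)}-\Delta_{s-1})G_{s-1}\big).$$
Its supremum over $G_s\succeq0$ equals the first term if (2) holds, and is infinite otherwise. The dual is strictly feasible: choose $\Delta_t,\dots,\Delta_0$ in turn, with all multipliers sufficiently large. Strong duality follows.

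(c) We may assume $\|g\|_1=1$. Let $\tau=\xi/(2(t+1))$, and add $\tau^2$ to every right side in (1). The relaxed feasible set contains all tuples with $0\preceq G_s\preceq\frac12\tau^2I$, so it contains an explicit ball. Its diagonal entries are at most $1+(t+1)\tau^2$, so it is bounded. The ellipsoid method therefore finds a feasible tuple with $g^\top G_tg\ge\operatorname{edge}_t(g)^2-\tau^2$.

Define $H_s$, $Z_s$ and $v$ as in (a). Let $f=H_tv$, which equals $G_tg/\sqrt{g^\top G_tg}$ unless it is zero. Then $\langle g,f\rangle\ge\operatorname{edge}_t(g)-\tau$.

It remains to show that $f$ is close to $\mathcal F^{(t)}$. The relaxed constraints make the assignment
$$(0,0)\mapsto0,\qquad((Z_s)_u,\tau e_u)\mapsto(H_s)_u$$
1-Lipschitz. Extend it to a contraction $\tilde\phi_s$, and set $\phi_s(z)=\tilde\phi_s(z,0)$. Then $\|\phi_s((Z_s)_u)-(H_s)_u\|\le\tau$. By induction, the stable GNN with these maps has every row of $H^{(s)}$ within $(s+1)\tau$ of the same row of $H_s$. So $f$ is within $\xi/2$ of $H^{(t)}v\in\mathcal F^{(t)}$. Rounding $f$ to accuracy $\xi/2$ completes the proof. ∎

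### A.4 Proof of Proposition 1

The set $\mathcal F$ is convex, and it is compact by Section A.3. Let $p$ range over probability vectors on the training nodes. The minimax theorem gives
$$\max_{f\in\mathcal F}\min_p\sum_up_uy_uf_u=\min_p\max_{f\in\mathcal F}\sum_up_uy_uf_u .$$
The left side is the best training margin. The right side is the minimum of $\max_t\operatorname{edge}_t(g)$ over the vectors $g$ in part 2 with $\|g\|_1=1$. ∎

### A.5 Proof of Proposition 2

For a stable GNN, let $S_s$ consist of $0$ and the rows of $H^{(s)}$. The aggregated rows lie in the convex hull of $S_{s-1}$, which has the same Gaussian width as $S_{s-1}$. By Sudakov–Fernique, $w(S_s)\le w(S_{s-1})\le\dots\le w$.

Fix $t$ and $u_1,\dots,u_M$. For each $\sigma\in\{\pm1\}^M$, choose $f^\sigma\in\mathcal F^{(t)}$ maximizing $\sum_i\sigma_if_{u_i}$, and let $\phi_s^\sigma$ be its maps. Run all these networks in parallel:
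$$\phi_0(x)=\big(2^{-M/2}\phi_0^\sigma(x)\big)_\sigma,\qquad\phi_s\big((z_\sigma)_\sigma\big)=\big(2^{-M/2}\phi_s^\sigma(2^{M/2}z_\sigma)\big)_\sigma .$$
This is again a stable GNN, and its output satisfies
$$\|H_u^{(t)}-H_v^{(t)}\|^2=\mathbb E_\sigma(f_u^\sigma-f_v^\sigma)^2 .$$
Choose a maximal set of nodes whose outputs are more than $\rho$ apart. By Sudakov's inequality, it has $n\le\exp(cw^2/\rho^2)$ elements. Each node $u$ has a representative $\bar u$ in this set whose output is within $\rho$ of its own. Since $|f_v^\sigma|\le1$,
$$\mathbb E\frac1M\sum_i\sigma_if^\sigma_{u_i}\le\frac1M\sum_i\mathbb E|f^\sigma_{u_i}-f^\sigma_{\bar u_i}|+\frac1M\sum_v\mathbb E\Big|\sum_{i:\bar u_i=v}\sigma_i\Big|\le\rho+\sqrt{\frac nM}.$$

The supremum over $\mathcal F$ is the maximum of the $T+1$ suprema over the sets $\mathcal F^{(t)}$. Each of these changes by at most $2/M$ when one sign is flipped, so it is sub-Gaussian about its mean with variance proxy $1/M$. Taking the maximum adds at most $\sqrt{2\log(T+1)/M}$ to the largest mean. ∎

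### A.6 Proof of Theorem 4

**(a) Optimization.** Every iterate lies within $B\xi$ of $B\mathcal F$ in sup norm, and every update direction $Bf-\widehat Y$ has sup norm at most $4B$. Let $r_j$ be the value of
$$\widehat{\mathcal L}(\widehat Y)-\min_{B\mathcal F}\widehat{\mathcal L}-B\xi$$
after iteration $j$. Since $\|g\|_1\le1$, Theorem 3(c) and convexity give $\langle g,Bf-\widehat Y\rangle\ge r_{j-1}$ at iteration $j$. (In finite precision, round $g$ to $\ell_1$-accuracy $\xi/8$ and call the learner with accuracy $\xi/4$.)

Because $\ell''\le1/4$, the step $\eta_j=2/(j+1)$ yields
$$r_j\le(1-\eta_j)r_{j-1}+2B^2\eta_j^2 .$$
By induction, $r_J\le8B^2/(J+1)\le\varepsilon/4$.

**Generalization.** For $\nu\in\mathbb R^N$, define the convex functions
$$\Gamma_\pm(\nu)=\sup_{f\in B\mathcal F}\pm\sum_u\Big(\frac1N-\frac{\nu_u}M\Big)\ell(y_uf_u).$$
Let $\nu$ count the occurrences of each node among $M$ independent uniform draws. Symmetrization, contraction and bounded differences give, for $\lambda>0$,
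$$\mathbb E\,e^{\lambda\Gamma_\pm(\nu)}\le\exp\big(2\lambda B\,\mathfrak R_M(\mathcal F)+\lambda^2B^2/(2M)\big).$$
Complete the support of $\nu$ at random to a set $S$ of $M$ nodes. By symmetry, $S$ is uniform and $\mathbb E[\nu\mid S]=\mathbf 1_S$. Jensen's inequality transfers the displayed bound to $\Gamma_\pm(\mathbf 1_S)$.

The gap between test and training loss is $N/U\le2$ times the gap between the loss on all nodes and the training loss. Hence, with probability at least $1-\delta$,
$$\Gamma:=\sup_{B\mathcal F}|\mathcal L-\widehat{\mathcal L}|\le4B\,\mathfrak R_M(\mathcal F)+2B\sqrt{2\log(2/\delta)/M}.$$
Proposition 2 with $\rho=\varepsilon/(32B)$ and condition (3) give $\Gamma\le\varepsilon/4$. Passing from $\widehat Y$ to a point of $B\mathcal F$ within distance $B\xi$, we obtain
$$\mathcal L(\widehat Y)\le\min_{B\mathcal F}\mathcal L+2\Gamma+3B\xi+r_J\le\min_{B\mathcal F}\mathcal L+\varepsilon .$$
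The algorithm solves $J(T+1)$ programs from Theorem 3(c), so it runs in polynomial time.

**(b)** Put $\eta=\varepsilon^2/(144\kappa B^2)$, and let $p$ be the least integer with $2^{1-p}\le\eta$. Let $0=t_0<\dots<t_T$ list the integers at most $L$ of the form $a2^s+b$, with integers $0\le a<2^p$, $s\ge0$ and $b\in\{0,1\}$. Then $T\le c\eta^{-1}\log L$.

Truncating an integer to its $p$ leading binary digits shows two properties of this grid.

- Each gap $k_j=t_j-t_{j-1}$ satisfies $k_j-1\le\eta t_{j-1}$.
- For every $t\le L$ there is a grid point $t_j\le t$ such that $k=t-t_j$ is even and $k\le\eta t_j$.

Take $P^{(j)}=P^{k_j}$. Let $f=H^{(t)}$ be the scalar output of a stable GNN on $P$ of depth $t\le L$, and choose $t_j$ and $k$ as above. Let $Z$ be the reordering of its first $t_j$ layers along the grid. Let $\Phi=\phi_t\circ\dots\circ\phi_{t_j+1}$, which is the identity if $k=0$. Then $f'=\Phi(Z)$ belongs to $\mathcal F^{(j)}$, and
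$$\|f-f'\|_\pi\le\|H^{(t)}-\Phi(P^kH^{(t_j)})\|_\pi+\|(P^k-I)H^{(t_j)}\|_\pi+\|H^{(t_j)}-Z\|_\pi .$$
The first and third terms are at most $\sqrt\eta$ by Lemma 2. For even $k$, we have $(1-\lambda^k)^2\le k(1-\lambda^2)$ on $[-1,1]$. So by Lemma 1 the square of the second term is at most $kq_{t_j}\le\eta t_jq_{t_j}\le\eta$. Therefore
$$|\mathcal L(Bf)-\mathcal L(Bf')|\le\frac BU\sum_u|f_u-f'_u|\le2B\sqrt\kappa\,\|f-f'\|_\pi\le6B\sqrt{\kappa\eta}=\frac\varepsilon2 .$$

Finally, compute the powers by repeated squaring. Round each product to an aggregation matrix, with error at most $\varepsilon_0=\varepsilon/(2BL)$ in the maximum absolute row-sum norm. Errors add under products of aggregation matrices, so the error in $P^{k_j}$ is at most $k_j\varepsilon_0$. The network output thus moves by at most $L\varepsilon_0$ in sup norm, which costs a further $\varepsilon/2$ in loss. Each entry needs $O(\log(NLB/\varepsilon))$ bits. Part (a), applied to the rounded matrices, completes the proof. ∎
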